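# Global Identification and Optimal Estimation of Multivariate Quantile Functions under Roy Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the instrumental variable multivariate quantile regression model, each vector of potential outcomes is the gradient of a convex function evaluated at a latent rank. With two-sided noncompliance, the existing identification result is local and assumes a completeness condition. We prove that a binary instrument identifies the model globally when a binary treatment is selected as in a generalized Roy model with log-concave ranks and shocks. The dimension, the degree of endogeneity and the size of the nonzero instrument effect are arbitrary. The structural functions need not be smooth, and rival structures may follow any selection rule. For uniform ranks and under Hessian bounds, we also prove that completeness holds and that the inverse problem is well posed. A minimum-distance estimator then attains the minimax rate $n^{-1/p}$ in dimension $p\ge3$.

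**Keywords:** IVQR, global identification, Roy model, optimal transport, minimax rates

## 1 Introduction

Kono (2024) extends the instrumental variable quantile regression (IVQR) model of Chernozhukov and Hansen (2005) to $p$-dimensional outcomes. The potential outcome under treatment $d$ is $\nabla\varphi_d(U_d)$, where $\varphi_d$ is convex and the rank $U_d$ has a known law. He proves local identification under a completeness condition, which he verifies for sufficiently strong instruments. He obtains global identification under one-sided noncompliance.

The two-sided case is left open. It matters for estimation, because his consistency theorem assumes that the population problem has a unique solution. His simulations suggest that uniqueness holds under some additional assumption.

The scalar argument does not extend. A monotone instrument identifies the laws of both potential outcomes among compliers, and on the line a unique increasing map connects them. When $p\ge2$, the counterfactual map $\nabla\varphi_1\circ(\nabla\varphi_0)^{-1}$ need not be cyclically monotone, so it cannot be recovered by optimal transport between these laws. Identification is instead a uniqueness problem for two coupled Monge–Ampère equations.

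We show that uniqueness follows from the behavior that motivates the model. In its leading example, $\nabla\varphi_d$ is a demand function and $\varphi_d$ is the indirect utility. Suppose individuals choose the treatment by comparing indirect utilities, up to a log-concave cost shock that the instrument shifts. Then the structural functions are globally identified among all gradients of convex functions (Theorem 3.1). No quantity has to be small or large. The theorem also covers Gaussian selection and Kono's simulation design.

The selection rule is a condition on the data-generating process only. The analyst need not know it, and it is not imposed on rival structures.

Under Hessian bounds, we then derive the completeness condition (Proposition 3.1). We also bound the error of any candidate by a constant times its violation of instrument independence (Theorem 3.2). This bound survives small departures from the Roy model and yields the minimax rate of estimation (Theorem 4.1).

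**Related literature.** For scalar outcomes, Vuong and Xu (2017) and Wüthrich (2019) obtain global identification from the complier distributions of Imbens and Rubin (1997). Bruneel-Zupanc (2025) treats discrete-continuous choice with a scalar rank. With multivariate ranks, Carlier, Chernozhukov and Galichon (2016) and Chernozhukov et al. (2021) identify a single transport map under exogeneity. Gunsilius (2023) studies continuous treatments with a cyclically monotone first stage. Braun, Daoud and Peña (2026) identify counterfactual maps from covariate variation under unconfoundedness.

Our proof uses the convexity of entropy along generalized geodesics (McCann 1997; Ambrosio, Gigli and Savaré 2005). Lemma B.3 is a weighted form of the tangent inequalities of Cordero-Erausquin (2002) and Kolesnikov (2004). The new steps are the choice of weights and the two inequalities that it makes available, Lemmas B.1 and B.2. For rates of estimation of transport maps without endogeneity, see Hütter and Rigollet (2021) and Manole et al. (2024).

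**Organization.** Section 2 sets out the model. Section 3 contains the identification results, and Section 4 treats estimation. Section 5 concludes. Preliminaries and proofs are in the Appendix.

## 2 IV multivariate quantile regression with Roy selection

### 2.1 Model

We observe an outcome $Y\in\mathbb R^p$, a treatment $D\in\{0,1\}$ and an instrument $Z\in\{0,1\}$ with $0<\mathbb P(Z=1)<1$. Everything may be read conditionally on covariates. Let $\Omega\subset\mathbb R^p$ be open and convex, possibly unbounded.

**Assumption 2.1.**

- (A1) The reference probability measure on $\Omega$ is $\mu(du)=e^{-V(u)}du$, with $V:\Omega\to\mathbb R$ convex.
- (A2) $Y=q_D(U)$ and $U\mid Z\sim\mu$.
- (A3) $q_d=\nabla\varphi_d$ for a convex $\varphi_d:\Omega\to\mathbb R$. The law $(q_d)_\#\mu$ has a density and a finite second moment.

Condition (A1) allows Gaussian laws and uniform laws on convex bodies. Condition (A2), with $U=U_D$, follows from instrument independence and rank similarity (Kono 2024, Proposition 2.1). We write
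$$a_{dz}(u)=\mathbb P(D=d\mid U=u,Z=z).$$

**Definition 2.1.** A pair $\tilde q_d=\nabla\tilde\varphi_d$, with $\tilde\varphi_d$ convex on $\Omega$, is *observationally equivalent* to $q$ if there are $(\tilde U,\tilde D,\tilde Z)$ such that $\tilde U\mid\tilde Z\sim\mu$ and $(\tilde q_{\tilde D}(\tilde U),\tilde D,\tilde Z)$ has the law of $(Y,D,Z)$. The selection probabilities of this rival structure are denoted by $\tilde a_{dz}$.

Our leading selection rule is
$$D=\mathbf 1\{g(U)+\gamma_Z\ge\varepsilon\},\qquad g(u)=\tau_1\varphi_1(u)-\tau_0\varphi_0(u)+b\cdot u. \tag{1}$$
Here $\tau_0,\tau_1\ge0$, $b\in\mathbb R^p$, $\gamma_0<\gamma_1$, and $\varepsilon$ is independent of $(U,Z)$. The proof uses only the following properties of the shock.

**Definition 2.2.** Let $\pi_0\le\pi_1$ be Lipschitz distribution functions on $\mathbb R$, and put $c=\pi_1-\pi_0$. Suppose that $I=\{c>0\}$ is a nonempty interval and that $h=\int c<\infty$. Define $G(t)=h^{-1}\int_{-\infty}^tc$ and, on $I$,
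$$\alpha=\frac{\pi_0}{c},\qquad \beta=\frac{1-\pi_1}{c},\qquad \theta=\frac{G-\pi_0}{c}.$$
The pair $(\pi_0,\pi_1)$ is a *regular link* if $\pi_0\le G\le\pi_1$, the functions $\alpha$ and $\theta$ are nondecreasing, and $\beta$ is nonincreasing.

In (1), $c$ is the share of compliers at a given index value. The functions $\alpha$ and $\beta$ are the ratios of always-takers and of never-takers to compliers.

**Proposition 2.1.** *If $F$ has a log-concave density and $\gamma_0<\gamma_1$, then $\pi_z(t)=F(t+\gamma_z)$ is a regular link.*

**Assumption 2.2.** $a_{1z}=\pi_z\circ g$ for a regular link and an index $g$ of the form in (1).

### 2.2 Examples

**Example 1 (discrete-continuous choice).** Under regime $d$, an individual chooses a portfolio $y$ to maximize $U\cdot y-C_d(y)$, with $C_d$ convex. This is Kono's 401(k) example. Her indirect utility $\varphi_d$ is the convex conjugate of $C_d$, and her portfolio is $\nabla\varphi_d(U)$.

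Let her choose the regime with the same preferences, as in Dubin and McFadden (1984), at a participation cost $\varepsilon-\gamma_Z-b\cdot U$. This gives (1) with $\tau_0=\tau_1=1$. Normal, logistic, Laplace and uniform shocks of any scale are allowed.

**Example 2 (Gaussian selection).** Let $D=\mathbf 1\{\gamma_Z\ge\varepsilon^*\}$, where $(U,\varepsilon^*)$ is nondegenerate Gaussian and independent of $Z$, as in Heckman (1979). Projecting $\varepsilon^*$ on $U$ gives (1) with $\tau_0=\tau_1=0$.

**Example 3 (Kono's simulation design).** Here $U=(U^0,U^1)$ is uniform on the unit square and $g(u)=(u^1-u^0)/1.4$. With $\varepsilon$ triangular on $[-1,1]$ and independent of $U$, the design is
$$D=\mathbf 1\{g(U)+\varepsilon>0\},\qquad Z=\mathbf 1\{\varepsilon>0\}.$$
Direct calculation gives, on $I=(-1,1)$,
$$c(t)=(1-|t|)^2,\qquad \theta(t)=\frac{1+t}2,\qquad \alpha(t)=\beta(-t)=\big((1-t)^{-2}-1\big)\mathbf 1\{t>0\}.$$
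The link is therefore regular, and $c(g(u))\ge(2/7)^2$.

## 3 Identification

Let $\Omega_d=\{a_{dd}>0\}$. Since $a_{dz}\le a_{dd}$, this is the set of ranks at which treatment $d$ is ever taken.

**Theorem 3.1.** *Let Assumptions 2.1 and 2.2 hold, together with one of the following:*

- *(a) $\inf_{u\in\Omega}c(g(u))>0$;*
- *(b) $V$ is strictly convex.*

*If $\tilde q$ is observationally equivalent to $q$, then $\tilde q_d=q_d$ almost everywhere on $\Omega_d$ for $d=0,1$. Moreover, $\tilde a_{dz}=a_{dz}$ almost everywhere.*

The determinant of the matrix $(a_{dz}(u))$ is $c(g(u))$. Condition (a) is thus a uniform version of the full-rank condition of Chernozhukov and Hansen (2005), and it gives $\Omega_d=\Omega$. Condition (b) covers Gaussian ranks and needs no rank condition. In (1), $\Omega_d=\Omega$ whenever $\varepsilon$ has full support.

**Remark 3.1.** The solutions of Kono's population problem are the observationally equivalent conditional laws of $U$ (his Theorem 3.2). Under the conditions of Theorem 3.1, that problem has a unique solution over the whole parameter space, as his consistency theorem requires. In particular, this holds in Example 3, where he found numerical evidence for it.

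### 3.1 Outline of the proof of Theorem 3.1

Consider an individual with rank $u$ who takes treatment $d$. A rival structure assigns her the rank $T_d(u)=\tilde q_d^{-1}(q_d(u))$. Let $J_d$ be the density of $(T_d)_\#(\mu|_{\Omega_d})$ with respect to $\mu$. We use the weights
$$w_1=G\circ g,\qquad w_0=1-w_1,$$
whose gradients are $\pm h^{-1}c(g)\nabla g$ and so are carried by the compliers. Define
$$\mathcal E=\sum_d\int_{\Omega_d}w_d\log (J_d\circ T_d)\,d\mu,\qquad \mathcal S=\sum_d\int_{\Omega_d}\nabla w_d\cdot(T_d-\mathrm{id})\,d\mu. \tag{2}$$

We prove three inequalities:

1. Instrument independence and regularity of the link give $\mathcal E\le0$.
2. Selection on utility gains gives $\mathcal S\ge0$.
3. Log-concavity of $\mu$ gives $\mathcal S\le\mathcal E$.

All three must be equalities. The remainder in the third then forces $T_d=\mathrm{id}$.

### 3.2 Completeness and stability

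Fix $0<\underline\lambda<\overline\lambda$ and $K>0$. Let $\Phi$ be the set of $C^{1,1}$ functions $\varphi$ on $\mathbb R^p$ with $|\varphi(0)|+|\nabla\varphi(0)|\le K$ whose Hessians have eigenvalues in $[\underline\lambda,\overline\lambda]$ almost everywhere. This set is compact under locally uniform convergence of functions and gradients.

**Assumption 3.1.** The measure $\mu$ is uniform on $\Omega=(0,1)^p$, and $\varphi_0,\varphi_1\in\Phi$. The link is regular and $C^1$, with $0<\pi_0<\pi_1<1$ on $\mathbb R$.

**Proposition 3.1.** *Let Assumptions 2.2 and 3.1 hold. Let $\kappa_0,\kappa_1\in H^1(\Omega)$ and $v_d=(D^2\varphi_d)^{-1}\nabla\kappa_d$. If*
$$\int_\Omega(a_{0z}v_0+a_{1z}v_1)\cdot\nabla\zeta\,du=0\qquad\text{for all }\zeta\in H^1(\Omega),\ z\in\{0,1\}, \tag{3}$$
*then $\nabla\kappa_0=\nabla\kappa_1=0$.*

By the change-of-variables formula, this is the completeness condition in Kono's Assumption 3.4, here for all of $H^1(\Omega)$.

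Now fix a link as in Assumption 3.1, and fix $(\tau_0,\tau_1,b)$. Let $L$ bound the Lipschitz constants of $\pi_z\circ g$ on $\Omega$ over all $\varphi\in\Phi^2$. Let $\mathcal P_\eta$ consist of all designs $(\varphi,a)$ that satisfy Assumptions 2.1 and 3.1, have $L$-Lipschitz selection probabilities, and obey
$$\|a_{1z}-\pi_z\circ g\|_\infty\le\eta,\qquad z=0,1.$$
These designs need not have an index structure.

For a candidate $\tilde\varphi\in\Phi^2$, define
$$R(\tilde\varphi)=\sum_zW_2\big(\mathcal L(\tilde q_D^{-1}(Y)\mid Z=z),\,\mu\big),$$
where $W_2$ is the Wasserstein distance.

**Theorem 3.2.** *There are $\eta>0$ and $C<\infty$ such that, for every design in $\mathcal P_\eta$ and every $\tilde\varphi\in\Phi^2$,*
$$\sum_d\|\tilde q_d-q_d\|_{L^2(\mu)}\le C\,R(\tilde\varphi).$$

Thus the inverse problem is well posed on $\Phi^2$. Global identification within $\Phi^2$ also persists when the Roy model is only approximately correct.

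## 4 Estimation

Let $(Y_i,D_i,Z_i)_{i\le n}$ be an i.i.d. sample, with $\mathbb P(Z=1)$ fixed. Let $n_z$ be the number of observations with $Z_i=z$. Define $\hat q_d=\nabla\hat\varphi_d$, where $\hat\varphi$ is a measurable minimizer over $\Phi^2$ of
$$\hat R(\tilde\varphi)=\sum_zW_2\Big(\frac1{n_z}\sum_{i:Z_i=z}\delta_{\tilde q_{D_i}^{-1}(Y_i)},\ \mu\Big).$$
A minimizer exists by compactness. If some $n_z$ is zero, take any element of $\Phi^2$. The estimator uses neither the link nor the index.

**Theorem 4.1.** *Let $p\ge2$. Put $r_n=n^{-2/p}$ if $p\ge3$, and $r_n=(\log n)/n$ if $p=2$. There are $\eta,C>0$ such that, for all $n\ge2$,*
$$\sup_{\mathcal P_\eta}\ \mathbb E\sum_d\|\hat q_d-q_d\|^2_{L^2(\mu)}\le Cr_n$$
*and*
$$\inf_{\check q}\ \sup_{\mathcal P_0}\ \mathbb E\sum_d\|\check q_d-q_d\|^2_{L^2(\mu)}\ge C^{-1}n^{-2/p}.$$
*The infimum is over all estimators, including those that observe the ranks $U_i$.*

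Latent ranks and endogenous treatment therefore leave the rate unchanged when $p\ge3$. They cost at most a logarithm when $p=2$.

## 5 Concluding Remarks

When individuals select a treatment with the preferences that generate their outcomes, a binary instrument identifies the multivariate IVQR model globally. Under Hessian bounds, the structural functions can be estimated at the optimal rate.

The results concern binary treatments and a known reference measure. We do not claim that Assumption 2.2 is necessary. The constants in Theorems 3.2 and 4.1 come from a compactness argument and depend on the strength of the instrument. We have not studied the computation of $\hat\varphi$.

## Appendix A. Preliminaries

Hessians of convex functions are understood in the sense of Alexandrov. We use five known facts.

**(F1)** Two gradients of convex functions that push an absolutely continuous probability measure to the same law agree almost everywhere under that measure (McCann 1995).

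**(F2)** If $\psi$ is convex and $\nabla\psi$ pushes a density $f$ to a density $\bar f$, then $f=\bar f(\nabla\psi)\det D^2\psi$ almost everywhere on $\{f>0\}$ (McCann 1997, Theorem 4.4).

**(F3)** For convex $\psi$ and Borel $\phi\ge0$, we have $\int\phi(\nabla\psi)\det D^2\psi\,dy\le\int\phi\,du$. The left integral is over the interior of the domain of $\psi$ (McCann 1997, Section 4).

**(F4)** If $\mu$ is uniform on the cube and $f$ is a probability density there, then $W_2(f\mu,\mu)\le C\|f-1\|_{L^2}$. This combines the bound $W_2(f\mu,\mu)\le2\|f\mu-\mu\|_{\dot H^{-1}(\mu)}$ of Peyre (2018) with the Poincaré inequality.

**(F5)** The empirical measure of $n$ uniform points on the cube has expected squared $W_2$-error $O(r_n)$ (Ajtai, Komlós and Tusnády 1984; see Ledoux 2017). The bound extends uniformly to densities with a fixed Lipschitz constant and a fixed positive lower bound. Indeed, their triangular conditional-quantile maps from the cube are uniformly Lipschitz.

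We also need an integrability fact. A convex $\varphi$ has an affine lower bound and satisfies $\varphi(u)\le\varphi(u_0)+\nabla\varphi(u)\cdot(u-u_0)$. Log-concave laws have finite second moments. Hence, for any measure $\rho\le\mu$,
$$\nabla\varphi\in L^2(\rho)\quad\Longrightarrow\quad\varphi\in L^1(\rho). \tag{4}$$

## Appendix B. Proofs

### B.1 Proof of Proposition 2.1

By translation, take $\gamma_0=0$, so that $h=\gamma_1$. The density $f$ is bounded and its support is an interval. Hence the $\pi_z$ are Lipschitz and $I$ is an interval. Also $G(t)=h^{-1}\int_0^hF(t+s)\,ds$ lies between $\pi_0$ and $\pi_1$.

For $t\le\bar t$ and $s\le\bar s$, log-concavity gives
$$f(t+s)f(\bar t+\bar s)\le f(t+\bar s)f(\bar t+s).$$
Put $N_S(t)=\int_Sf(t+s)\,ds$. If the interval $S$ lies to the left of $\bar S$, integration gives
$$N_S(t)N_{\bar S}(\bar t)\le N_{\bar S}(t)N_S(\bar t).$$
The pair $(-\infty,0],(0,h]$ shows that $\alpha$ is nondecreasing. The pair $(0,h],(h,\infty)$ shows that $\beta$ is nonincreasing. The pair $(0,s],(s,h]$ shows that $N_{(0,s]}/c$ is nondecreasing, and its average over $s\in(0,h)$ is $\theta$. ∎

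### B.2 Proof of Theorem 3.1

**The change of ranks.** Let $\psi_d$ and $\tilde\psi_d$ be the convex conjugates of $\varphi_d$ and $\tilde\varphi_d$. Put
$$\nu_{dz}=\mathbb P(Y\in\cdot\,,D=d\mid Z=z)=(q_d)_\#(a_{dz}\mu)=(\tilde q_d)_\#(\tilde a_{dz}\mu).$$
These measures have densities, and $\nu_{dz}\le\nu_{dd}$.

If $y=q_d(u)$, then $u\in\partial\psi_d(y)$, and likewise for the rival. A convex function is differentiable at Lebesgue-almost every point of its domain. So for $\nu_{dd}$-almost every $y$, the points $u=\nabla\psi_d(y)$ and $x=\nabla\tilde\psi_d(y)$ are defined, lie in $\Omega$, and satisfy $y=q_d(u)=\tilde q_d(x)$. Under $\nu_{dz}$, their laws are $a_{dz}\mu$ and $\tilde a_{dz}\mu$.

Define $T_d=\nabla\tilde\psi_d\circ q_d$ on $\Omega_d$. Then
$$(T_d)_\#(a_{dz}\mu)=\tilde a_{dz}\mu,\qquad \tilde q_d\circ T_d=q_d. \tag{5}$$
On $\{\tilde a_{dd}>0\}$, put $S_d=\nabla\psi_d\circ\tilde q_d$ and $J_d=\tilde a_{dd}/(a_{dd}\circ S_d)$. Elsewhere put $S_d=\mathrm{id}$ and $J_d=0$. For Borel $\phi\ge0$,
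$$\int_{\Omega_d}\phi(u,T_du)\,d\mu(u)=\int_\Omega\phi(S_dx,x)J_d(x)\,d\mu(x), \tag{6}$$
because both sides equal $\int\phi(\nabla\psi_d,\nabla\tilde\psi_d)/a_{dd}(\nabla\psi_d)\,d\nu_{dd}$.

By (5) and (6), $\tilde a_{dz}=J_d\,(a_{dz}\circ S_d)$. These probabilities sum to one over $d$. Writing $t_d=g(S_dx)$, we obtain for almost every $x$
$$J_0\,(1-\pi_z(t_0))+J_1\,\pi_z(t_1)=1,\qquad z=0,1. \tag{7}$$

Regularity of the link gives $0\le w_d\le a_{dd}$. Also $0<J_d\circ T_d\le1/a_{dd}$ almost everywhere on $\Omega_d$. Hence $w_d\log(J_d\circ T_d)\le1/e$. Its negative part is integrable, by (6) and $J\log J\ge-1/e$. Thus $\mathcal E$ is finite.

**Lemma B.1.** $\mathcal E\le0$.

*Proof.* Let $\Lambda(t)=G(t)-\pi_0(t)-t\,c(t)/h$. It equals $c(t)(\theta(t)-t/h)$ on $I$ and vanishes elsewhere. We claim that all $t_0,t_1\in\mathbb R$ and $J_0,J_1\ge0$ that satisfy (7) also satisfy
$$(1-G(t_0))J_0\log J_0+G(t_1)J_1\log J_1\le J_1\Lambda(t_1)-J_0\Lambda(t_0). \tag{8}$$
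Subtracting the two equations in (7) gives $J_0c(t_0)=J_1c(t_1)$.

Suppose this common value is zero. Then the right side of (8) is zero. If $J_1G(t_1)>0$, then $t_1$ lies to the right of $I$, so $\pi_1(t_1)=1$ and (7) gives $J_1\le1$. Likewise, $J_0(1-G(t_0))>0$ implies $\pi_0(t_0)=0$ and $J_0\le1$. So (8) holds.

Suppose the common value is positive. Then $t_0,t_1\in I$, and (7) gives
$$J_d=\frac1{\sigma(t_1)c(t_d)},\qquad\text{where }\sigma(t)=1+\alpha(t)+\beta(t_0).$$
Put $A=G/c=\alpha+\theta$ and $\bar A=(1-G)/c=1+\beta-\theta$. The right side of (8) minus the left side equals $E(t_1)/\sigma(t_1)$, where
$$E(t)=A(t)\log\big(\sigma(t)c(t)\big)+\bar A(t_0)\log\big(\sigma(t)c(t_0)\big)+\theta(t)-\theta(t_0)-\frac{t-t_0}h.$$
This function is locally Lipschitz on $I$. Since $1+\alpha+\beta=1/c$, we have $E(t_0)=0$. The definitions also give
$$\frac{Ac'}c=\frac1h-A',\qquad A(t)+\bar A(t_0)=\sigma(t)+\theta(t)-\theta(t_0),$$
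$$\sigma(t)c(t)=1+c(t)\big(\beta(t_0)-\beta(t)\big).$$
Differentiating and using these identities, we find almost everywhere
$$E'(t)=\big(\alpha'(t)+\theta'(t)\big)\log\Big(1+c(t)\big(\beta(t_0)-\beta(t)\big)\Big)+\frac{\alpha'(t)\big(\theta(t)-\theta(t_0)\big)}{\sigma(t)}.$$
By regularity of the link, both terms are nonnegative for $t>t_0$ and nonpositive for $t<t_0$. Hence $E\ge0$, which proves (8).

Now integrate (8) over $x$. By (6), the left side integrates to $\mathcal E$. The function $\Lambda\circ g$ is integrable by (4), and it vanishes outside $\Omega_0\cap\Omega_1$. So (6) gives $\int J_d\Lambda(t_d)\,d\mu=\int\Lambda\circ g\,d\mu$ for both $d$. The right side therefore integrates to zero. ∎

**Lemma B.2.** $0\le\mathcal S<\infty$.

*Proof.* Let $\rho=(c\circ g)\mu$. Since $c\circ g=a_{11}-a_{10}=a_{00}-a_{01}$, equation (5) gives
$$(T_1)_\#\rho=(\tilde a_{11}-\tilde a_{10})\mu=(\tilde a_{00}-\tilde a_{01})\mu=(T_0)_\#\rho.$$
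Call this measure $\tilde\rho$. It is at most $\mu$, so $T_d\in L^2(\rho)$. Also $\nabla g\in L^2(\rho)$. Hence the integrals defining $\mathcal S$ converge absolutely, and
$$h\mathcal S=\int\nabla g\cdot(T_1-T_0)\,d\rho=\tau_1\int q_1\cdot(T_1-T_0)\,d\rho+\tau_0\int q_0\cdot(T_0-T_1)\,d\rho.$$
The term in $b$ vanishes because $T_0$ and $T_1$ have the same law under $\rho$.

By (5), $q_d=\nabla\tilde\varphi_d\circ T_d$. Convexity therefore gives
$$q_d\cdot(T_d-T_{1-d})\ge\tilde\varphi_d\circ T_d-\tilde\varphi_d\circ T_{1-d}.$$
We have $\int|\tilde q_d|^2d\tilde\rho=\int|q_d|^2d\rho<\infty$, so $\tilde\varphi_d\in L^1(\tilde\rho)$ by (4). The right side thus has $\rho$-integral zero. The claim follows from $\tau_0,\tau_1\ge0$. ∎

On $\Omega_d$, define
$$B_d(u)=V(u)+V(T_du)-2V\Big(\frac{u+T_du}2\Big)\ge0.$$

**Lemma B.3.** *For every constant $\underline w\in[0,\inf_\Omega w_d]$,*
$$\int_{\Omega_d}\Big\{(w_d-\underline w)\big[B_d-\log(J_d\circ T_d)\big]+\nabla w_d\cdot(T_d-\mathrm{id})\Big\}\,d\mu\le0.$$

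*Proof.* Write $w=w_d-\underline w$, $a=a_{dd}$ and $\tilde a=\tilde a_{dd}$, and drop the subscript $d$ elsewhere. Let $f$ be the density of $\nu_{dd}$. With $u=\nabla\psi(y)$ and $x=\nabla\tilde\psi(y)=Tu$, fact (F2) gives, almost everywhere on $\{f>0\}$,
$$f(y)=a(u)e^{-V(u)}\det D^2\psi(y)=\tilde a(x)e^{-V(x)}\det D^2\tilde\psi(y).$$

For $0<s\le1/2$, put $\psi_s=(1-s)\psi+s\tilde\psi$ and $u_s=(1-s)u+sx=\nabla\psi_s(y)$. The function $s\mapsto(1-s)V(u)+sV(x)-V(u_s)$ is concave, vanishes at $0$ and equals $B(u)/2$ at $1/2$. It is therefore at least $sB(u)$. Combining this with the concavity of $\log\det$ gives
$$e^{-V(u_s)}\det D^2\psi_s(y)\ge e^{s[B(u)-\log J(x)]}\,\frac{f(y)}{a(u)}.$$
Multiply by $w(u_s)$ and integrate over $\{f>0\}$. Applying (F3) to $\psi_s$ and $\phi=we^{-V}\mathbf 1_\Omega$, we obtain
$$\int_{\Omega_d}w(u_s)\,e^{s[B-\log(J\circ T)]}\,d\mu\le\int_\Omega w\,d\mu=\int_{\Omega_d}w\,d\mu.$$
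Hence
$$Q_s=s^{-1}\big\{w(u_s)e^{s[B-\log(J\circ T)]}-w(u)\big\}$$
has nonpositive integral over $\Omega_d$. Since $w$ is locally Lipschitz, $Q_s$ converges almost everywhere to the integrand in the lemma as $s\downarrow0$. By Fatou's lemma, it remains to find an integrable lower bound for $Q_s$.

We have $B\ge0$, $J\circ T\le1/a$ and $0\le w\le a$. Therefore
$$Q_s\ge w(u)\frac{a^s-1}s+a^s\,\frac{w(u_s)-w(u)}s\ge-\frac1e-\frac{(w(u_s)-w(u))^-}s.$$
To the left of any point $t$ we have $G'\le\pi_1(t)/h$, and to its right $G'\le(1-\pi_0(t))/h$. So for either value of $d$,
$$(w(u_s)-w(u))^-\le h^{-1}a(u)\,|g(u_s)-g(u)|.$$
Finally, convexity of $\varphi_0$ and $\varphi_1$ gives
$$\frac{|g(u_s)-g(u)|}s\le|b|\,|Tu-u|+\sum_k\tau_k\big(|q_k(u)|\,|Tu-u|+|\varphi_k(Tu)|+|\varphi_k(u)|\big).$$
The right side is $a\mu$-integrable by (A3), (4) and $T_\#(a\mu)\le\mu$. ∎

**Conclusion under (b).** Sum Lemma B.3 over $d$ with $\underline w=0$. By Lemmas B.1 and B.2,
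$$\sum_d\int_{\Omega_d}w_dB_d\,d\mu\le\mathcal E-\mathcal S\le0.$$
We have $0<G<1$ on $I$, and $\pi_0=G=\pi_1$ outside $I$. So $w_d>0$ on $\Omega_d$, and $B_d=0$ almost everywhere there. Strict convexity of $V$ gives $T_d=\mathrm{id}$. Both conclusions follow from (5).

**Conclusion under (a).** Here $\Omega_d=\Omega$, and $g(\Omega)$ lies in a compact subset of $I$. So $\underline w=\min_d\inf w_d$ is positive. Summing Lemma B.3 over $d$, dropping the terms in $B_d$ and using (6), we get
$$\underline w\sum_d\int J_d\log J_d\,d\mu\le\mathcal E-\mathcal S\le0.$$
Since $\int J_d\,d\mu=1$, Jensen's inequality forces $J_d=1$. Thus $T_d$ preserves $\mu$, and (5) gives $(\tilde q_d)_\#\mu=(q_d)_\#\mu$. By (F1), $\tilde q_d=q_d$ almost everywhere. The potentials then differ by constants, so $T_d=\mathrm{id}$ and $\tilde a_{dz}=a_{dz}$. ∎

### B.3 Proof of Proposition 3.1

We first prove a linearized counterpart of Lemma B.3. It uses a weighted form of a classical integration by parts on convex domains (Grisvard 1985, Section 3.1).

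**Lemma B.4.** *Let $\Omega=(0,1)^p$, $\varphi\in\Phi$, $M=D^2\varphi$, $\kappa\in H^1(\Omega)$ and $v=M^{-1}\nabla\kappa$. Suppose that $f\in L^2(\Omega)$ satisfies $\int v\cdot\nabla\zeta=-\int f\zeta$ for all $\zeta\in H^1(\Omega)$. Then, for every nonnegative $w\in C^{1,1}(\overline\Omega)$,*
$$\frac1p\int wf^2\le\int\big\{wf^2+2f\,\nabla w\cdot v+v\cdot D^2w\,v\big\}. \tag{9}$$

*Proof.* First replace $\Omega$ by a smooth bounded convex domain, and suppose that $\varphi$ and $\kappa$ are smooth up to the boundary. Then $f=\operatorname{div}v$, and $v$ is tangent to the boundary.

Differentiating $Mv=\nabla\kappa$ shows that $M\,Dv=D^2\kappa-\sum_iv_i\,\partial_iM$ is symmetric. Hence $Dv$ has real eigenvalues, and $\operatorname{tr}((Dv)^2)\ge f^2/p$.

Now use $\operatorname{div}(Dv\,v)=\operatorname{tr}((Dv)^2)+v\cdot\nabla f$ and integrate by parts twice:
$$\int w\operatorname{tr}((Dv)^2)=\int\big\{wf^2+2f\,\nabla w\cdot v+v\cdot D^2w\,v\big\}+\int_{\partial\Omega}w\,\mathbf n\cdot Dv\,v.$$
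Here $\mathbf n$ is the outer normal. Differentiating $\mathbf n\cdot v=0$ along $v$ gives $\mathbf n\cdot Dv\,v=-v\cdot D\mathbf n\,v$, which is nonpositive by convexity. This proves (9) in the smooth case.

In general, take smooth convex domains $\Omega^j\uparrow\Omega$ and mollifications $\varphi^j$ of $\varphi$. The Hessians $M^j$ obey the same bounds as $M$ and converge to it almost everywhere. Take smooth $f^j$ with mean zero on $\Omega^j$ and $\|f^j-f\|_{L^2(\Omega^j)}\to0$. Let $v^j=(M^j)^{-1}\nabla\kappa^j$ solve $\operatorname{div}v^j=f^j$ in $\Omega^j$, with $\mathbf n\cdot v^j=0$ on the boundary. The solution of this conormal problem is smooth up to the boundary.

Normalize $e^j=\kappa^j-\kappa$ to have mean zero on $\Omega^j$. The domains $\Omega^j$ are uniformly bi-Lipschitz to a ball. So $e^j$ extends to $\Omega$ with $H^1$-norm at most $C\|\nabla e^j\|_{L^2(\Omega^j)}$. Testing both equations with $e^j$ gives
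$$\int_{\Omega^j}(v^j-v)\cdot\nabla e^j=\int_{\Omega^j}(f-f^j)e^j+\int_{\Omega\setminus\Omega^j}(v\cdot\nabla e^j+fe^j)=o(1)\,\|\nabla e^j\|_{L^2(\Omega^j)}.$$
Also $v^j-v=(M^j)^{-1}\nabla e^j+((M^j)^{-1}-M^{-1})\nabla\kappa$, and the last term tends to zero in $L^2$. It follows that $\|v^j-v\|_{L^2(\Omega^j)}\to0$. We may therefore pass to the limit in (9). ∎

*Proof of Proposition 3.1.* Define $m_{kz}$ by $\sum_zm_{kz}a_{dz}=\mathbf 1\{k=d\}$. These functions are Lipschitz. Test equation $z$ of (3) with $m_{kz}\zeta$ and sum over $z$. This gives $\int v_k\cdot\nabla\zeta=-\int f_k\zeta$, where
$$f_k=\sum_{d,z}a_{dz}\nabla m_{kz}\cdot v_d\in L^2.$$
Put $\xi_d=\nabla g\cdot v_d$ and $\xi=\xi_1-\xi_0$. Below, all functions of the index are evaluated at $g(u)$. By the product rule, (3) implies
$$(1-\pi_z)f_0+\pi_zf_1=-\pi_z'\,\xi,\qquad z=0,1.$$
Let $k_0=c\alpha'\ge0$ and $k_1=-c\beta'\ge0$. Solving this system and differentiating the definitions of $\alpha,\beta,\theta$ gives
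$$f_d=-k_d\xi,\qquad G''=G'(k_1-k_0),\qquad G'=c\theta'+(1-G)k_0+Gk_1.$$

Apply (9) to $(v_d,f_d,w_d)$ and sum over $d$. On the right, the terms that do not involve $D^2g$ add up to
$$\big[(1-G)k_0^2+Gk_1^2\big]\xi^2+2G'\xi(k_0\xi_0-k_1\xi_1)+G''(\xi_1^2-\xi_0^2)=-\big[k_0k_1+c\theta'(k_0+k_1)\big]\xi^2\le0.$$
The remaining term is $G'\,(v_1\cdot D^2g\,v_1-v_0\cdot D^2g\,v_0)$. With $M_d=D^2\varphi_d$, we have
$$v_d\cdot M_dv_d-v_{1-d}\cdot M_dv_{1-d}\le2\nabla\kappa_d\cdot(v_d-v_{1-d}).$$
So the remaining term is at most $2h^{-1}c\,(v_1-v_0)\cdot\nabla(\tau_1\kappa_1-\tau_0\kappa_0)$. This bound integrates to zero, by the difference of the two equations in (3).

Hence $\sum_d\int w_df_d^2\le0$, and $f_0=f_1=0$. Taking $\zeta=\kappa_d$ gives $\int\nabla\kappa_d\cdot M_d^{-1}\nabla\kappa_d=0$. ∎

### B.4 Proof of Theorem 3.2

The index $g$ is bounded on $\Omega$ uniformly over $\Phi^2$. So for small $\eta$, all $a_{dz}$ and $a_{11}-a_{10}$ are bounded away from zero on $\mathcal P_\eta$.

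Suppose the theorem fails. Then there are designs $(\varphi^n,a^n)\in\mathcal P_{1/n}$ and candidates $\tilde\varphi^n$, with residuals $R_n$, such that
$$\Delta_n:=\sum_d\|\tilde q_d^n-q_d^n\|_2>0,\qquad R_n=o(\Delta_n).$$
Put $T_d^n=(\tilde q_d^n)^{-1}\circ q_d^n$ and $e_d^n=T_d^n-\mathrm{id}$. Fix a ball $\mathbb B$ that contains $\overline\Omega$ and all the sets $T_d^n(\overline\Omega)$.

**Step 1: localization.** Along a subsequence, $\varphi^n\to\varphi$ and $\tilde\varphi^n\to\tilde\varphi$ in $\Phi^2$. The $a^n$ converge uniformly to the probabilities $a$ that Assumption 2.2 assigns to $\varphi$. Since $R_n\to0$, the limit $\tilde q$ is observationally equivalent to $q$. By Theorem 3.1(a), $\tilde q=q$ on $\overline\Omega$. Hence $\Delta_n\to0$, and $e_d^n\to0$ uniformly on $\Omega$.

Let $\kappa_d^n$ be $\tilde\varphi_d^n-\varphi_d^n$ minus its mean on $\Omega$. Because $q_d^n=\tilde q_d^n\circ T_d^n$,
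$$\nabla\kappa_d^n=\tilde q_d^n-\tilde q_d^n\circ T_d^n,\qquad \underline\lambda|e_d^n|\le|\nabla\kappa_d^n|\le\overline\lambda|e_d^n|. \tag{10}$$
Adding the strong convexity inequalities for $\varphi_d^n$ at $u$ and for $\tilde\varphi_d^n$ at $T_d^nu$ gives
$$\kappa_d^n-\kappa_d^n\circ T_d^n\ge\underline\lambda|e_d^n|^2. \tag{11}$$
Along a further subsequence, $e_d^n/\Delta_n\to v_d$ weakly in $L^2$. Likewise, $\kappa_d^n/\Delta_n\to\kappa_d$ weakly in $H^1$ and strongly in $L^2$.

For smooth $\zeta$, we have $\sum_d\int a_{dz}^n(\zeta\circ T_d^n-\zeta)\,d\mu=O(R_n)$. Divide by $\Delta_n$ and expand $\zeta$ to first order. In the limit, $(v_0,v_1)$ satisfies the equations in (3) for smooth $\zeta$, and by density for all $\zeta\in H^1$.

**Step 2: separating the two treatments.** Define $m_{kz}^n$ by $\sum_zm_{kz}^na_{dz}^n=\mathbf 1\{k=d\}$. Extend these functions to $\mathbb R^p$ with uniform bounds and uniform Lipschitz constants. Note that $\sum_zm_{kz}^n=1$ on $\Omega$.

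Let $(X_z,U_z)$ be an optimal coupling of $\sum_d(T_d^n)_\#(a_{dz}^n\mu)$ and $\mu$. Put $\Gamma_k(\zeta)=\int(\zeta\circ T_k^n-\zeta)\,d\mu$. Then
$$\Gamma_k(\zeta)=\sum_z\mathbb E\big[(m_{kz}^n\zeta)(X_z)-(m_{kz}^n\zeta)(U_z)\big]-\sum_{d,z}\int a_{dz}^n\,(m_{kz}^n\circ T_d^n-m_{kz}^n)\,(\zeta\circ T_d^n)\,d\mu. \tag{12}$$
In particular, with norms taken on $\mathbb B$,
$$|\Gamma_k(\zeta)|\le C\Delta_n\|\zeta\|_\infty+CR_n\operatorname{Lip}(\zeta). \tag{13}$$

**Step 3: the limit is nonzero.** Take $\zeta=\kappa_k^n$ in (12), and use
$$|\kappa_k^n(x)-\kappa_k^n(u)|\le|\nabla\kappa_k^n(u)|\,|x-u|+C|x-u|^2.$$
Since $U_z\sim\mu$ and $\|\kappa_k^n\|_{H^1}\le C\Delta_n$, the first sum is $O(R_n\Delta_n+R_n^2)$. The second is bounded in absolute value by
$$C\sum_d\int|e_d^n|\big(|\kappa_k^n|+|\nabla\kappa_k^n|\,|e_d^n|+|e_d^n|^2\big)\,d\mu\le C\Delta_n\|\kappa_k^n\|_2+o(\Delta_n^2).$$
By (10) and (11), it follows that $\Delta_n^2\le C\Delta_n\sum_k\|\kappa_k^n\|_2+o(\Delta_n^2)$. So $(\kappa_0,\kappa_1)\ne0$. Both functions have mean zero, so one of them has a nonzero gradient.

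**Step 4: relating the two limits.** We show that $\nabla\kappa_d=-D^2\varphi_d\,v_d$. The argument is of compensated compactness type (Murat 1978).

Fix $d$ and a smooth vector field $\chi$. Let $\tilde q^\delta$ be a mollification of $\tilde q_d$, and put $\omega=\tilde q_d^n-\tilde q^\delta$. Then
$$\int\chi\cdot(\omega\circ T_d^n-\omega)\,d\mu=\Gamma_d(\chi\cdot\omega)-\int(\chi\circ T_d^n-\chi)\cdot(\omega\circ T_d^n)\,d\mu.$$
By (13), this is at most $C_\chi(\Delta_n\|\omega\|_\infty+R_n)$ in absolute value. Insert $\tilde q_d^n=\tilde q^\delta+\omega$ in the identity in (10), divide by $\Delta_n$, and let $n\to\infty$. We obtain
$$\Big|\int\chi\cdot(\nabla\kappa_d+D\tilde q^\delta\,v_d)\,d\mu\Big|\le C_\chi\|\tilde q_d-\tilde q^\delta\|_\infty.$$
As $\delta\to0$, the right side vanishes. Also $D\tilde q^\delta\to D^2\varphi_d$ boundedly and almost everywhere on $\Omega$. This proves the claim.

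Thus $(-\kappa_0,-\kappa_1)$ satisfies (3). By Step 3, this contradicts Proposition 3.1. ∎

### B.5 Proof of Theorem 4.1

**Upper bound.** Take $\eta$ as in Theorem 3.2, and small enough that the $a_{dz}$ are bounded away from zero. Let $p_{dz}=\int a_{dz}\,d\mu$ and $\mu_{dz}=a_{dz}\mu/p_{dz}$. Let $\hat p_{dz}$ be the sample frequencies. Let $\hat\mu_{dz}$ and $\hat\mu_z$ be the empirical laws of the ranks in cell $(d,z)$ and in arm $z$.

Work on the event that $\hat p_{dz}\ge p_{dz}/2$ and $n_z\ge n\mathbb P(Z=z)/2$ for all $d,z$. Its complement has exponentially small probability, and the loss is bounded. Put
$$\delta_n=\sum_zW_2(\hat\mu_z,\mu)+\sum_{d,z}\big\{W_2(\hat\mu_{dz},\mu_{dz})+|\hat p_{dz}-p_{dz}|\big\}.$$
Conditioning on the relevant sample sizes and applying (F5) shows that the expectation of $\delta_n^2$ on this event is at most $Cr_n$. By Theorem 3.2, it suffices to prove $R(\hat\varphi)\le C\delta_n$.

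We have $\hat R(\hat\varphi)\le\hat R(\varphi)\le\delta_n$. The maps $T_d=\hat q_d^{-1}\circ q_d$ are $\overline\lambda/\underline\lambda$-Lipschitz. By the triangle inequality,
$$W_2\Big(\sum_d\hat p_{dz}(T_d)_\#\mu_{dz},\ \mu\Big)\le C\delta_n.$$
Split an optimal plan for this distance as $P_0+P_1$, where $P_d$ has first marginal $\hat p_{dz}(T_d)_\#\mu_{dz}$.

The plan $\sum_d(p_{dz}/\hat p_{dz})P_d$ has quadratic cost at most $C\delta_n^2$. Its first marginal is $\sum_d(T_d)_\#(a_{dz}\mu)$, the law that appears in $R(\hat\varphi)$. Its second marginal has a density within $C\delta_n$ of one. Fact (F4) and the triangle inequality give $R(\hat\varphi)\le C\delta_n$.

**Lower bound.** Let $\ell=1/\lceil(2n)^{1/p}\rceil$. Divide $\Omega$ into $N=\ell^{-p}$ cubes $u_j+\ell(0,1)^p$. Choose a nonzero $\chi\in C_c^\infty((0,1)^p)$ with $\|D^2\chi\|\le(\overline\lambda-\underline\lambda)/2$. For $\omega\in\{0,1\}^N$, set
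$$\varphi_0(u)=\frac{\underline\lambda+\overline\lambda}4|u|^2,\qquad \varphi_1^\omega(u)=\varphi_0(u)+\ell^2\sum_j\omega_j\,\chi\Big(\frac{u-u_j}\ell\Big).$$
With selection given by Assumption 2.2, these designs belong to $\mathcal P_0$.

Changing $\omega_j$ changes $q_1$ by $\ell^{p+2}\|\nabla\chi\|_2^2$ in squared $L^2$-norm. It leaves $q_0$, $q_1$ and $g$ unchanged outside cube $j$. The two samples, ranks included, can therefore be coupled to agree unless some $U_i$ falls in that cube. Their total variation distance is at most $n\ell^p\le1/2$.

By Assouad's lemma (Tsybakov 2009, Theorem 2.12), the minimax risk is at least a positive constant times $N\ell^{p+2}=\ell^2$. This is of order $n^{-2/p}$. ∎
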